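# THE STORAGE NEEDED BY SUCCESSIVE PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

The method of Dykstra and Han finds the nearest point in an intersection of $m$ closed convex sets in $R^n$ by projecting onto one set at a time, and it keeps a normal vector for each set. We ask how much of this storage is unavoidable. Consider iterations that reach the sets only through projections and that, whenever the intersection has an interior point, possess a fixed point and return the nearest point at every fixed point. An iteration may use any finite number of projections and any piecewise Lipschitz computation. We show that the least number of reals carried from one iteration to the next, besides the given point and a discrete label, is exactly $n(\min\{m,n\}-1)$. We also find the exact number for every sparsity pattern. The lower bound persists for continuous iterations whose outputs converge to the solution from every start and for which some iterate maps a ball into its interior. The same argument extends the minimal lifting theorem for resolvent splitting in $R^n$ to piecewise Lipschitz methods with any finite number of resolvent evaluations.

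*Key words:* Successive projection, Dykstra's algorithm, storage, minimal lifting.

## 1. Introduction

We are concerned with the problem

$$\text{(P)}\qquad \min\ \tfrac12\|x-d\|^2\quad\text{s.t.}\quad x\in C:=C_1\cap\cdots\cap C_m,$$

where the $C_i\subset R^n$ are closed and convex and $C\ne\emptyset$. Its solution is denoted by $\bar x$. Projecting onto the sets in turn needs only one vector of storage, but it generally leads to the wrong point of $C$. Han [4], like Boyle and Dykstra [2], corrects this by remembering an outer normal for each set. Could another way of combining projections, perhaps nonlinear and with many more projections per iteration, remember less?

We answer this question for methods whose fixed points identify the solution. As in [4, Section 5], we allow sparse constraints: $C_i$ restricts only the variables in a known nonempty set $S_i\subset\{1,\dots,n\}$. Call $I\subset\{1,\dots,m\}$ *matchable* if there is an injection $\pi$ on $I$ with $\pi(i)\in S_i$, and put

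$$\nu(I):=\sum_{i\in I}|S_i|-\Big|\bigcup_{i\in I}S_i\Big|,\qquad \nu:=\max\{\nu(I)\mid I\text{ matchable}\}.$$

When every set involves all the variables,

$$\nu=n(\min\{m,n\}-1).$$

Our main result is that the least storage of a piecewise Lipschitz method that is exact, in the sense of Section 2, equals $\nu$. For $m\le n$, then, no such method improves on Han's by even one real number in the dense case. For $m>n$ the requirement stops growing with $m$, and it is attained by a convergent modification of Han's method.

The closest earlier results concern zeros of a sum of $m$ maximal monotone operators. Ryu [10], whose notion of a fixed-point encoding we adopt, showed that for $m=3$ no scheme built from resolvents and linear combinations works with one stored vector. Malitsky and Tam [6] showed that $m-1$ vectors are necessary and sufficient for such schemes when each resolvent is evaluated once per iteration. The extensions in [1, 7] also assume linear combinations and single evaluations. These bounds concern methods for all monotone operators, so they do not cover methods designed for (P). In Section 5 we remove both assumptions from the bound of [6].

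Counting the dimension of a family of problems with a common solution is an idea from the theory of economic mechanisms [8]. There all communication is charged. Here projections are free, so a method may learn the parameters of a fixed family instead of storing them. We overcome this by hiding the parameters at a scale that the iteration does not examine, using Baire's theorem. Our modification of Han's method uses familiar tools: outer approximation [5], independent active sets [3], and quadratic programs over supporting halfspaces, which Pang [9] combined with Dykstra's method.

Section 2 defines the methods. Section 3 constructs the problems used for the lower bounds, Section 4 contains the convergence and storage analysis, and Section 5 gives applications.

We write $R^S$ for the coordinate subspace with index set $S$, $x_S$ for the projection of $x$ onto it, and $e_j$ for the unit vectors. Thus $C_i=\{x\mid x_{S_i}\in D_i\}$ with $D_i\subset R^{S_i}$ closed and convex. The projector onto a set $D$ is $P_D$, with $P_i:=P_{C_i}$, and $\delta^*(\cdot\mid D)$ is the support function. A problem is *regular* if $\operatorname{int}C\ne\emptyset$. The norm $\|\cdot\|_Q$ of [4] reduces to ours by a change of variables, which preserves the sparsity pattern when $Q$ is diagonal.

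## 2. The methods

Fix $d$ and $S_1,\dots,S_m$. A *method with storage $N$* has a set of states, each consisting of a label from a countable set and a vector in $R^N$. An iteration from a state $w$ proceeds in stages $t=1,2,\dots$. At stage $t$, a rule applied to the history $(w,p_1,\dots,p_{t-1})$ does one of two things:

- it names an index $i_t$ and a *query* $z_t\in R^{S_{i_t}}$, and receives the *answer* $p_t=P_{D_{i_t}}(z_t)$;
- it stops, and names a new state $Tw$ and an *output* in $R^n$.

The rules may depend on $d$ and the $S_i$, but they see the sets only through the answers. On a regular problem every iteration must stop. Workspace inside an iteration is not counted.

The method is *exact* if, for every regular problem,

(E1) $T$ has a fixed point;

(E2) the output at every fixed point is $\bar x$.

The method is *piecewise Lipschitz* if, for each $t$, the histories can be divided into countably many pieces on each of which the label and the discrete decisions are constant and $z_t$ is Lipschitz. This includes every program made of arithmetic operations, $C^1$ functions, comparisons and loops, since such a program has countably many execution paths.

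The method is *continuous* if its state set is $R^N$, its finite list of indices $i_t$ is fixed, and the queries and the new state are continuous functions of the history, defined everywhere.

We next describe a method with storage $\nu$. It works on vectors $y_i\in R^{S_i}$ by two operations.

*Projection step $i$.* Put $z:=d-\sum_{j\ne i}y_j$, $x_i:=P_i(z)$ and $y_i:=z-x_i$. This takes one query, namely $z_{S_i}$.

*Reduction.* Form the polyhedron

$$H:=\{u\mid\langle y_j,u-x_j\rangle\le0\text{ for all }j\text{ with }y_j\ne0\}\supset C.$$

Write $d-P_H(d)=\sum\lambda_jy_j$ with $\lambda_j\ge0$, so that the $y_j$ with $\lambda_j>0$ are linearly independent and belong to constraints active at $P_H(d)$. This is possible by Carathéodory's theorem, and we take the first admissible support in a fixed enumeration. Replace each $y_j$ by $\lambda_jy_j$.

**The reduced method.** The label is a matchable set $I$. The stored numbers are the entries $(y_i)_l$ with $i\in I$ and $l\in S_i$, except those for which $i$ is the least member of $I$ with $l\in S_i$. All other entries are set to zero. An iteration consists of the following.

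1. Do the projection steps $i\in I$ in increasing order, and then a reduction.
2. For each $i\notin I$ in increasing order, do projection step $i$ and then a reduction.
3. Output $x:=d-\sum y_i$, and take $\{i\mid y_i\ne0\}$ as the new label.

One may start with $I=\emptyset$. The new label is matchable: the nonzero $y_i$ are independent, so their matrix has a nonzero maximal minor, and a nonzero term of that minor gives a matching. The method stores $\nu(I)\le\nu$ numbers, which we pad with zeros. It projects once onto each set and never holds more than $n+1$ nonzero normals. Once its discrete choices are fixed, its queries are rational functions of the history with nonvanishing denominators, so it is piecewise Lipschitz.

Nothing is lost by discarding entries. Projection step $i\in I$ reads $(y_j)_l$ only for $j\ne i$ and $l\in S_i\cap S_j$. If $j\in I$ and $j<i$, this entry has already been recomputed. If $j\in I$ and $j>i$, it was stored. Also $H$ depends on $x_j$ only through $(x_j)_{S_j}$. We may therefore analyze the method as if all of $y=(y_1,\dots,y_m)$ were carried over.

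Taking $I=\{1,\dots,m\}$ throughout and omitting the reductions gives *Han's method*. It has affine rules and storage $\nu(\{1,\dots,m\})$.

## 3. Test problems

Fix a nonempty matchable set $I$ with $\nu(I)=\nu$, a matching $\pi$, and $\eta:=1/(2|I|)$. Translating queries and answers turns a method for one point $d$ into a method for any other, so we may assume

$$d=\sum_{i\in I}e_{\pi(i)}.$$

The space

$$\Theta:=\Big\{(\theta_i)_{i\in I}\ \Big|\ \theta_i\in R^{S_i},\ \sum\theta_i=0\Big\}$$

has dimension $\nu$.

Let $E$ be the Banach space of tuples $\phi=(\phi_i)_{i\in I}$ of $C^2$ functions $\phi_i:R^{S_i}\to R$ that are bounded with their first two derivatives and satisfy

$$\phi_i(0)=0,\qquad(\nabla\phi_i(0))_{i\in I}\in\Theta.$$

The norm is the largest of the supremum norms of $\phi_i$, $\nabla\phi_i$ and $\nabla^2\phi_i$. Put $U:=\{\phi\in E\mid\|\phi\|<\eta\}$. For $\phi\in U$ and $i\in I$ define

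$$g_i(x):=\langle e_{\pi(i)},x\rangle+\|x\|^2+\phi_i(x),\qquad D_i(\phi):=\{x\in R^{S_i}\mid g_i(x)\le0\},$$

and let $v_i(\phi):=\nabla g_i(0)$. The $g_i$ are strongly convex. For $i\notin I$ put $D_i(\phi):=R^{S_i}$. We call this the *test problem* $\phi$.

**Lemma 3.1.** *For $\phi\in U$ the following hold.*

(a) *The $v_i(\phi)$ are linearly independent and sum to $d$. The test problem is regular and its solution is $0$.*

(b) *For $i\in I$, a point $p$ is the projection of $z$ onto $D_i(\phi)$ if and only if, for some $\lambda\ge0$,*

$$z-p=\lambda\nabla g_i(p),\qquad g_i(p)\le0,\qquad\lambda g_i(p)=0.\tag{3.1}$$

(c) *This projection is continuous in $(\phi,z)$.*

**Proof.** The $e_{\pi(i)}$ are orthonormal, $\|v_i-e_{\pi(i)}\|\le\eta$, and $\eta\sqrt{|I|}\le\frac12$. Hence the $v_i$ are independent and $\langle v_i,d\rangle\ge\frac12$. It follows that $-\varepsilon d$ satisfies all the constraints strictly for small $\varepsilon>0$. Since $g_i(0)=0$ and $\sum v_i=d$, the solution is $0$. Statement (b) is the Karush–Kuhn–Tucker condition.

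For (c), let $(\phi^j,z^j)\to(\phi,z)$. The projections $p^j$ satisfy $\|p^j\|\le\|z^j\|$. Any accumulation point $p$ satisfies $g_i(p)\le0$. It also satisfies $\|z-p\|\le\|z-x\|$ whenever $g_i(x)<0$, because such an $x$ eventually lies in $D_i(\phi^j)$. These $x$ are dense in $D_i(\phi)$, so $p$ is the projection of $z$. □

The next lemma shows that the solution cannot be verified without producing all of Han's normals, up to scale.

**Lemma 3.2.** *Let finitely many queries be made to a test problem $\phi$. Suppose that, for some $i\in I$, no query to $D_i$ is a positive multiple of $v_i(\phi)$. Then there is a regular problem that gives the same answers and whose solution is not $0$.*

**Proof.** By (3.1), a query to $D_i$ with answer $0$ must itself be $0$. Choose a smooth compactly supported $\chi\ge0$, with $\chi(0)>0$, that vanishes near every nonzero answer from $D_i$. Replace $g_i$ by $g_i-\varepsilon\chi$, which is convex for small $\varepsilon>0$. The set grows, so the problem remains regular. The nonzero answers are unchanged by (3.1), and the query $0$ still has answer $0$.

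Constraint $i$ is now inactive at $0$. If $0$ were the solution, $d$ would be a combination of the $v_j$ with $j\ne i$. This contradicts Lemma 3.1(a). □

A *program* is a finite list of indices $i_1,\dots,i_q$ and continuous maps

$$\zeta_t:R^N\times(R^n)^{t-1}\to R^{S_{i_t}}.$$

Its run on $(\phi,w)\in U\times R^N$ is given by $z_t=\zeta_t(w,p_1,\dots,p_{t-1})$ and $p_t=P_{D_{i_t}(\phi)}(z_t)$. Call the pair $(\phi,w)$ *certified* if, for each $i\in I$, some query to $D_i$ is a positive multiple of $v_i(\phi)$.

A *type* $\tau$ consists of an integer $k\ge1$, a set $A\subset\{1,\dots,q\}$, and stages $t_i$ with $i_{t_i}=i$ for $i\in I$. Let $Z_\tau$ be the set of pairs $(\phi,w)$ with $\|w\|\le k$ whose run satisfies

$$p_t=0\ \ (t\in A),\qquad\|p_t\|\ge1/k\ \ (t\notin A),\qquad z_{t_i}\in[1/k,k]\,v_i(\phi)\ \ (i\in I).$$

Each $Z_\tau$ is closed in $U\times R^N$ by Lemma 3.1(c). There are countably many types, and every certified pair lies in some $Z_\tau$.

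**Lemma 3.3.** *For each program and each type $\tau$ there are a linear map $J:\Theta\to E$ and a continuous map $F:U\times R^N\to\Theta$ such that*

$$\phi\in U\ \text{ and }\ (\phi+J\theta,w)\in Z_\tau\quad\Rightarrow\quad\theta=F(\phi,w).\tag{3.2}$$

*If the $\zeta_t$ are Lipschitz, so is $F(\phi,\cdot)$.*

**Proof.** Let $\chi$ be smooth, equal to $1$ near $0$, and zero for $\|x\|\ge1/(2k)$. Put

$$(J\theta)_i(x):=\chi(x)\langle\theta_i,x\rangle.$$

Then $v_i(\phi+J\theta)=v_i(\phi)+\theta_i$. Define a simulated run, which does not involve $\theta$, by

$$\hat z_t:=\zeta_t(w,\hat p_1,\dots,\hat p_{t-1}),\qquad
\hat p_t:=\begin{cases}0,&t\in A,\\P_{D_{i_t}(\phi)}(\hat z_t),&t\notin A.\end{cases}$$

It is continuous in $(\phi,w)$, and Lipschitz in $w$ if the $\zeta_t$ are Lipschitz.

Suppose $(\phi+J\theta,w)\in Z_\tau$. We claim that the true run on this pair equals the simulated run. If they agree before stage $t$, then $z_t=\hat z_t$. For $t\in A$, both answers are $0$. For $t\notin A$ with $i_t\notin I$, both equal $z_t$. In the remaining case $\|p_t\|\ge1/k$, so the functions $g_{i_t}$ for $\phi$ and for $\phi+J\theta$ coincide near $p_t$. Then (3.1) gives $p_t=\hat p_t$, and the claim follows.

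It remains to recover $\theta$ from the queries. Let $K$ be the compact set of matrices $V$ with columns

$$\lambda_i(e_{\pi(i)}+\xi_i),\quad i\in I,\qquad\text{where }\xi\in\Theta,\ \|\xi_i\|\le\eta,\ \lambda_i\in[1/k,k].$$

These columns are independent, and $V(1/\lambda_i)_{i\in I}=d$. Thus

$$(1/\lambda_i)_{i\in I}=(V^TV)^{-1}V^Td.$$

Hence $\xi$ is given by a function of $V$ that is smooth near $K$, and so Lipschitz on $K$. Extend it, coordinate by coordinate in $\Theta$, to a Lipschitz map $\Lambda$ from all matrices into $\Theta$. Then

$$F(\phi,w):=\Lambda\big((\hat z_{t_i})_{i\in I}\big)-(\nabla\phi_i(0))_{i\in I}$$

has the required properties. □

## 4. Convergence and storage analysis

We begin with the upper bound. As in [4], we use the dual function

$$h(y):=\tfrac12\|x\|^2+\sum\delta^*(y_i\mid C_i),\qquad x:=d-\sum y_i.$$

For each $c\in C$,

$$h(y)=\tfrac12\|x-c\|^2+\sum\big(\delta^*(y_i\mid C_i)-\langle y_i,c\rangle\big)+\langle d,c\rangle-\tfrac12\|c\|^2.\tag{4.1}$$

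The terms of the sum are nonnegative, so $h$ is bounded below.

**Lemma 4.1.** *If $h(y)$ is finite, a projection step or a reduction that moves $x$ to $x'$ decreases $h$ by at least $\frac12\|x-x'\|^2$.*

**Proof.** A projection step minimizes $h$ over $y_i$, and $h$ is strongly convex in $y_i$ with modulus one. This gives the first case.

At a reduction, each nonzero $y_j$ is normal to $C_j$ at $x_j$. Hence $\delta^*(\lambda y_j\mid C_j)=\lambda\langle y_j,x_j\rangle$ for $\lambda\ge0$. Since $x-x'=-\sum(1-\lambda_j)y_j$, the decrease equals

$$\tfrac12\|x-x'\|^2+\sum(1-\lambda_j)\langle y_j,x_j-x'\rangle.$$

Each inner product is nonnegative because $x'=P_H(d)\in H$, and it vanishes when $\lambda_j>0$. □

**Theorem 4.2.** *Let $x^{(k)}$ be the $k$-th output from an arbitrary starting state.*

(a) *For the reduced method, $x^{(k)}\to\bar x$ whenever $C\ne\emptyset$.*

(b) *On a regular problem, both the reduced method and Han's method have bounded states and satisfy $\|x^{(k)}-\bar x\|^2=O(1/k)$.*

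(c) *Both methods are exact.*

**Proof.** At the end of iteration $k\ge1$, each $y_i^{(k)}$ is normal to $C_i$ at $x_i^{(k)}$. Thus $h_k:=h(y^{(k)})$ is finite. For $k\ge2$, let $\ell_k$ be the distance travelled by $x$ during iteration $k$. An iteration has at most $2m+1$ operations, so Lemma 4.1 gives

$$\|x_i^{(k)}-x^{(k)}\|\le\ell_k,\qquad\ell_k^2\le2(2m+1)(h_{k-1}-h_k).\tag{4.2}$$

In particular $\ell_k\to0$, and every accumulation point of $\{x^{(k)}\}$ lies in $C$. In the reduced method $x^{(k)}$ is the projection of $d$ onto a set containing $C$. Hence $\|x^{(k)}-d\|\le\|\bar x-d\|$, and (a) follows.

For (b) we use the usual estimate for cyclic descent. If $C$ contains a ball of radius $\rho$ about $c$, the sum in (4.1) is at least $\rho\sum\|y_i\|$. The level sets of $h$ are therefore bounded. Let $R$ bound $\sum\|y_i\|$ on $\{h\le h_1\}$.

By [4, Lemma 3.2 and Theorem 3.3], $h$ has a minimizer $\bar y$, with $\sum\bar y_i=d-\bar x$ and each $\bar y_i$ normal to $C_i$ at $\bar x$. Taking $c=\bar x$ in (4.1) gives

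$$r_k:=h_k-h(\bar y)\ge\tfrac12\|x^{(k)}-\bar x\|^2.$$

The vector $(x_i^{(k)}-x^{(k)})_i$ belongs to $\partial h(y^{(k)})$, so $r_k\le2R\ell_k$. By (4.2),

$$r_k^2\le M(r_{k-1}-r_k),\qquad M:=8(2m+1)R^2.$$

Suppose $r_k>0$. The difference $1/r_k-1/r_{k-1}$ is at least $1/(2M)$ if $r_k\ge r_{k-1}/2$, and at least $1/r_1$ otherwise. Consequently

$$r_k\le\max\{2M,r_1\}/k,\tag{4.3}$$

which proves (b).

Condition (E2) follows from (b), since the output at a fixed point is constant. For (E1), use Carathéodory's theorem to choose $\bar y$ with its nonzero components independent. Starting from $\bar y$, each projection step gives $x_i=\bar x$ and leaves $y$ unchanged. Each reduction has $P_H(d)=\bar x$, and independence forces $\lambda_j=1$ for every nonzero $\bar y_j$. The corresponding state is fixed. □

We come to the main result.

**Theorem 4.3.** *The least storage of an exact piecewise Lipschitz method is $\nu$.*

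**Proof.** The reduced method attains $\nu$. Suppose that some exact piecewise Lipschitz method has storage $N<\nu$.

On each piece, extend the query rule to a Lipschitz map on the whole space. The finite sequences of pieces then give countably many programs with Lipschitz rules. Every iteration of the method on a test problem is a run of one of them.

Fix one of these programs and a type $\tau$, and put

$$U_\tau:=\{\phi\in U\mid(\phi,w)\in Z_\tau\text{ for some }w\}.$$

This set is closed in $U$, because $Z_\tau$ is closed and $\|w\|\le k$ on it. For any $\phi\in U$, the set $F(\phi,R^N)$ is a Lipschitz image of $R^N$ in the $\nu$-dimensional space $\Theta$, and so has measure zero. There are therefore arbitrarily small $\theta$ outside it. By (3.2), $\phi+J\theta\notin U_\tau$ for these $\theta$. Thus $U_\tau$ is nowhere dense.

By Baire's theorem, some $\phi\in U$ belongs to no certified pair of any of the programs. By (E1), the method has a fixed point for this test problem, and by (E2) its output is $0$. Apply Lemma 3.2 to the queries made from that state. We obtain a regular problem with the same answers and a nonzero solution. For that problem the same state is fixed and its output is again $0$, contrary to (E2). □

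Some regularity of the rules is needed in this theorem. Decode $w\in R$ into a vector $y$ by a continuous surjection, do one iteration of Han's method to get $y'$, and put $Tw:=w+\|y'-y\|$. This is an exact continuous method with storage one. The next theorem shows that no such coding can be made convergent and stable.

**Theorem 4.4.** *Suppose that a continuous method with storage $N$ has the following properties on every regular problem:*

(a) *the outputs converge to $\bar x$ from every starting state;*

(b) *some iterate $T^q$ maps some closed ball into its interior.*

*Then $N\ge\nu$. Han's method has both properties, so the bound is attained when $\{1,\dots,m\}$ is matchable.*

**Proof.** Suppose $N<\nu$, and write $T_\phi$ for the iteration map of the test problem $\phi$. It is jointly continuous in $(\phi,w)$. Apply (b) to $\phi=0$. We obtain a closed ball $B$, an integer $q$, and an open neighborhood $U'\subset U$ of $0$ with

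$$T_\phi^q(B)\subset B\qquad(\phi\in U').$$

Regard $q$ consecutive iterations as one program. On any regular problem, the outputs along a periodic orbit all equal the solution, by (a). Lemma 3.2 therefore shows that $(\phi,w)$ is certified whenever $T_\phi^qw=w$.

We now let the problem depend on the state. The continuous maps $a:B\to U'$ form a nonempty open subset $\mathcal A$ of the Banach space $C(B,E)$. For each type put

$$\mathcal A_\tau:=\{a\in\mathcal A\mid(a(w),w)\in Z_\tau\text{ for some }w\in B\}.$$

This set is closed in $\mathcal A$, since $B$ is compact.

Given $a\in\mathcal A$ and $\varepsilon>0$, put $G(w):=F(a(w),w)$. Choose a polynomial map $\tilde G:B\to\Theta$ uniformly within $\varepsilon$ of $G$. Since $N<\nu$, there is $u\in\Theta\setminus\tilde G(B)$ with $\|u\|<\varepsilon$. The continuous function

$$\theta(w):=G(w)-\tilde G(w)+u$$

has norm less than $2\varepsilon$ and differs from $G(w)$ at every $w$. By (3.2), $a+J\theta\notin\mathcal A_\tau$. Thus $\mathcal A_\tau$ is nowhere dense.

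Baire's theorem gives $a\in\mathcal A$ for which no pair $(a(w),w)$ is certified. But $w\mapsto T^q_{a(w)}w$ maps $B$ continuously into itself, so it has a fixed point by Brouwer's theorem. The corresponding pair is certified, a contradiction.

Han's method satisfies (a) by Theorem 4.2. For (b), choose a ball $B$ whose interior contains the states of all $y$ with $h(y)\le\min h+1$. The value

$$h_1=\tfrac12\|x^{(1)}\|^2+\sum\langle y_i^{(1)},x_i^{(1)}\rangle$$

is continuous in the starting state, and hence bounded on $B$. The estimate (4.3) is then uniform on $B$, so $T^q(B)\subset\operatorname{int}B$ for large $q$. □

Condition (b) holds, for example, if $T$ has an asymptotically stable fixed point. We do not know whether the bound of Theorem 4.4 is always attained when $\{1,\dots,m\}$ is not matchable.

Methods with a vanishing parameter escape both lower bounds. Consider Halpern's iteration, with storage $n+1$:

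$$x^+=sd+(1-s)P_m\cdots P_1x,\qquad s^+=s/(1+s).$$

For $0<s\le1$ it converges to $\bar x$ [11]. On these states it has no fixed point. If $s=0$ is admitted, every $(x,0)$ with $x\in C$ is fixed. Hence neither (E1) nor (E2) can be omitted from Theorem 4.3. Writing $s=1/(1+e^\sigma)$ with $\sigma\in R$ shows that (b) cannot be omitted from Theorem 4.4.

## 5. Applications

(1) *Ellipsoidal constraints*

A ball can be identified from finitely many projections, which is why Section 3 uses an infinite-dimensional family of sets. If each set is queried only once per iteration, the simplest case of the ellipsoidal problem in [4] already needs full storage.

**Proposition 5.1.** *Suppose a piecewise Lipschitz method queries each set at most once per iteration. If it satisfies* (E1) *and* (E2) *on all regular problems in which each $D_i$ is a ball or the whole of $R^{S_i}$, then its storage is at least $\nu$.*

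**Proof.** In the notation of Section 3, take $\xi\in\Theta$ with $\|\xi_i\|<\eta$, and use the balls

$$D_i=\{x\mid\langle e_{\pi(i)}+\xi_i,x\rangle+\|x\|^2\le0\},\qquad i\in I.$$

The proof of Lemma 3.1(a) applies. Lemma 3.2 also holds within the class of balls. If the query lies outside $D_i$ and has answer $p\ne0$, dilate the ball about $p$. If the query lies in $D_i$, or there is none, dilate it about its center. In each case the answer is preserved and $0$ becomes an interior point.

At a fixed point, therefore, each $D_i$ with $i\in I$ is queried at a positive multiple of $e_{\pi(i)}+\xi_i$ and answers $0$. The other sets return their queries. So the queries are given by one of countably many Lipschitz functions of the stored vector alone. Applying the maps $\Lambda$ from the proof of Lemma 3.3, we find that countably many Lipschitz images of $R^N$ cover an open subset of $\Theta$. Hence $N\ge\nu$. □

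(2) *Sparse constraints*

In the banded example of [4], $S_i=\{i,i+1,i+2\}$ for $i=1,\dots,n-2$. The whole family is matchable, so

$$\nu=3(n-2)-n=2n-6,$$

and Han's method has optimal storage.

More generally, suppose each constraint involves at most $s$ variables. A matchable set $I$ satisfies $|I|\le|\bigcup_{i\in I}S_i|\le n$, and therefore $\nu\le(s-1)n$. The reduced method then stores at most $(s-1)n$ reals and $n$ indices, however many constraints there are.

(3) *Sums of convex functions*

Consider minimizing $f_1+\cdots+f_m$ over $R^n$. A query now consists of an index $i$, a parameter $\gamma>0$ and a point $z$, all chosen adaptively. The answer is the resolvent value $p$ defined by

$$z=p+\gamma\nabla f_i(p).\tag{5.1}$$

The definitions of Section 2 carry over. Here we call a problem regular if every $f_i$ is strongly convex and $C^2$ with a Lipschitz gradient.

**Theorem 5.2.** *For all $m$ and $n$, an exact piecewise Lipschitz method for this problem has storage at least $(m-1)n$. The same bound holds for a continuous method satisfying* (a) *and* (b) *of Theorem 4.4.*

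**Proof.** Define $\Theta$, $E$ and $U$ as in Section 3, with $I=\{1,\dots,m\}$ and $S_i=\{1,\dots,n\}$. No matching is needed, and $\dim\Theta=(m-1)n$. The test functions are $f_i(x):=\|x\|^2+\phi_i(x)$, whose sum is minimized at $0$.

Write $\gamma=e^s$ and treat $(s,z)$ as the query; this preserves both classes of methods. The solution of (5.1) is continuous in $(\phi,s,z)$ and $C^1$ in $(s,z)$. It is unchanged by a modification of $f_i$ that preserves convexity and vanishes near $p$.

Call a pair certified if every $f_i$ gives the answer $0$ at least once. Suppose some $f_i$ does not. Add $\varepsilon\chi(x)\langle e_1,x\rangle$ to it, where $\chi$ is a smooth cutoff equal to $1$ near $0$ and vanishing near the answers from $f_i$. For small $\varepsilon\ne0$ the problem remains regular and gives the same answers, but $0$ is no longer its solution. This replaces Lemma 3.2.

In the definition of $Z_\tau$, replace the condition on $z_{t_i}$ by $t_i\in A$. Keep the map $J$ and the simulated run of Lemma 3.3, with resolvents in place of projections. At stage $t_i$, equation (5.1) gives

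$$\theta_i=e^{-\hat s_{t_i}}\hat z_{t_i}-\nabla\phi_i(0).$$

Let $F(\phi,w)$ be the orthogonal projection onto $\Theta$ of the tuple of right-hand sides. It satisfies (3.2) and is continuous. When the rules are Lipschitz it is locally Lipschitz in $w$, which suffices for $F(\phi,R^N)$ to have measure zero if $N<\dim\Theta$. The lower bound arguments of Theorems 4.3 and 4.4 now apply unchanged. □

For $m\ge2$, the splitting of Malitsky and Tam [6] is exact with storage $(m-1)n$. In $R^n$ it therefore remains optimal among exact methods when repeated resolvent evaluations, adaptive parameters and piecewise Lipschitz computations are all allowed, even if the operators are restricted to gradients of smooth strongly convex functions.
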